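# Classification with Noisy Labels at the Noise-Free Generalization Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary classification when training labels are flipped independently with class-conditional probabilities $\rho_{+1}$ and $\rho_{-1}$. Liu and Tao showed that importance reweighting lets any surrogate loss keep its noise-free rate, provided that the conditional probability of the noisy label is accurately estimated. We remove this proviso and also preserve the leading constant. Let $\Phi_m$ be the worst-case expected generalization error of $m$ clean examples, and let $\kappa=(1-\rho_{+1}-\rho_{-1})^2/((1-\rho_{+1})(1-\rho_{-1}))$. For every bounded loss and every function class, $n$ noisy examples can be given non-negative weights whose expected generalization error is at most $(1+C\sqrt{m/(\kappa n)})\Phi_m$ for all $m\le\kappa n$, where $C$ is an absolute constant. Neither the leading constant one nor the order of $\kappa$ can be improved. For a clean rate $m^{-1/p}$, the same guarantee therefore costs $O(p^2/\kappa)$ times as many noisy examples, whereas bounds based on unbiased losses cost a factor exponential in $p$.

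## 1 Introduction

Training labels are often unreliable, and one would like to use them without giving up the losses and guarantees developed for clean data. The basic model is random classification noise [2], in which each label is flipped independently, possibly at a rate that depends on its class.

Liu and Tao [1] proposed weighting each noisy example by the ratio of the clean and noisy conditional probabilities of its label. The weights are non-negative, so convex objectives remain convex. Their Theorem 1 states that any surrogate loss then retains its noise-free consistency rate, provided that $P(\hat Y|X)$ and the noise rates are accurately estimated. The first requirement is restrictive, since the clean guarantee assumes nothing about conditional probabilities. With estimated weights, their bound has order $n^{-1/4}$ and requires a correctly specified density ratio model [1, Proposition 2].

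The unbiased loss of Natarajan et al. [3] avoids conditional probabilities. However, it uses signed coefficients, and it multiplies the clean error bound by a factor of order $1/(1-\rho_{+1}-\rho_{-1})$. Such factors are expensive for rich classes. If the clean error is $Am^{-1/p}$, a factor $K$ in the error costs a factor $K^p$ in sample size. For Lipschitz classifiers in dimension $d\ge3$, the exponent is $p=d$ [18].

We prove that neither the proviso nor the multiplicative loss is necessary. There are non-negative weights with expected generalization error at most

$$
\Big(1+C\sqrt{\frac{m}{\kappa n}}\Big)\Phi_m\qquad(1\le m\le\kappa n).
$$

Here $\Phi_m$ is the worst-case clean generalization error itself, so every distribution-free bound on it transfers with its constant. No smoothness, entropy or convexity condition is imposed.

The proof evaluates the weight formula of [1] at leave-one-out Bayesian predictive probabilities. These may be far from the true conditional probabilities. What matters is that they barely change when $m$ further clean examples are revealed. A minimax argument then removes the prior.

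### 1.1 Related Works

The closest results for arbitrary losses and classes are [1] and [3]. Van Rooyen and Williamson [4] extended unbiased losses to general corruptions, with bounds that scale with the norm of the corrected loss. Kiryo et al. [5] introduced a non-negative correction for positive-unlabeled learning, whose error bound has the same order as that of the unbiased method. Reeve and Kabán [6] obtained minimax rates under assumptions on the regression function. The general reductions of Hopkins et al. [7] enumerate labelings and validate the resulting hypotheses, at a cost of order $\epsilon^{-2}$ in sample size for additive error $\epsilon$. We know of no earlier result that preserves the clean generalization error within a factor $1+\eta$ at a sample overhead independent of the class and of that error.

Noise rates can be estimated under anchor assumptions; see [1], Scott [8], and de Juan et al. [9]. Our theorem can be combined with such estimates.

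Several ideas in the proofs are borrowed. The entropy argument in Lemma 7 adapts the pinning method of Montanari [10] and Raghavendra and Tan [11]. Lemma 5 uses a packing bound of Rudelson and Vershynin [15] and the decomposition theorem for empirical processes [12], which is due to Bednorz and Martynek [13] and rests on the Bernoulli theorem [14]. Lemma 4 is akin to Talagrand's estimates under $\ell_\infty$ control [12]. The lower bound follows the random-label comparison between minimax risk and Rademacher complexity; see, for example, [19].

Sections 2 and 3 introduce the problem and the clean benchmark. Section 4 states the main result. Section 5 treats optimality, and Section 6 treats unknown noise rates. Section 7 contains the proofs, and Section 8 concludes.

## 2 Problem Setup

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. from a distribution $D$ on $\mathcal Z=\mathcal X\times\{\pm1\}$. The learner observes $(X_i,\hat Y_i)$, where the labels are flipped independently and

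$$
P(\hat Y=-y\mid X,Y=y)=\rho_y,\qquad \rho_{+1}+\rho_{-1}<1.
$$

The rates are known until Section 6. Put

$$
\theta_y=1-\rho_y,\qquad \tau=1-\rho_{+1}-\rho_{-1},\qquad \kappa=\frac{\tau^2}{\theta_{+1}\theta_{-1}}.
$$

Since $\theta_{+1}\theta_{-1}\ge\tau$, we have $\kappa\le\tau\le\theta_y$.

We adopt two measurability conventions. Function classes are countable, or are determined by a countable subclass through pointwise limits. We also fix a $\sigma$-finite measure $\nu$ on $\mathcal X$, and let $\mathcal D$ contain all $D$ whose marginal has a density with respect to $\nu$. For example, $\nu$ may be Lebesgue measure. If $\mathcal X$ is countable and $\nu$ is counting measure, $\mathcal D$ contains every distribution. No bound depends on $\nu$.

The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 The Traditional Classification Problem

Let $F$ be a function class and $\ell$ a loss such that

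$$
\mathcal G=\{(x,y)\mapsto\ell(f(x),y):f\in F\}
$$

is uniformly bounded. For a signed measure $Q$, write $Q(g)=\int g\,dQ$ and $\|Q\|=\sup_{g\in\mathcal G}|Q(g)|$.

If $D_m$ is the empirical measure of $m$ clean examples, then $\|D_m-D\|$ is the generalization error in the sense of [1]. Our benchmark is

$$
\Phi_m=\sup_D E\|D_m-D\|,
$$

where the supremum is over all distributions on $\mathcal Z$.

Let $R_D(f)=E_D\ell(f(X),Y)$. If $\hat f$ minimizes the risk under a probability measure $Q$, then

$$
R_D(\hat f)-\inf_{f\in F}R_D(f)\le2\|Q-D\|.\tag{1}
$$

Taking $Q=D_m$ gives the traditional guarantee $2\Phi_m$. We seek an equally accurate measure $Q$ supported on the noisy sample.

## 4 Learning with Importance Reweighting

A *weighting rule* maps the noisy sample to weights $w_i\ge0$ with $\sum_iw_i=1$. It defines

$$
D_w=\sum_{i=1}^nw_i\delta_{(X_i,\hat Y_i)},\qquad
\hat f_w\in\arg\min_{f\in F}\sum_{i=1}^nw_i\ell(f(X_i),\hat Y_i).
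$$

An approximate minimizer adds only its optimization error to (1).

An oracle that knew the clean labels could use the unnormalized weights

$$
\omega_i=\mathbf 1\{Y_i=\hat Y_i\}/\theta_{\hat Y_i}.
$$

Suppose for the moment that $D$ is drawn from a prior supported on finitely many members of $\mathcal D$. Let $\mathcal F_t$ be the $\sigma$-field generated by the first $t$ noisy examples. The posterior means of the oracle weights have the form found in [1, Lemma 1].

**Lemma 1.** *For $i\le t$, let $p_i(y)$ be the probability that $\hat Y_i=y$, given $X_i$ and the other $t-1$ noisy examples. Then*

$$
\beta_i:=E[\omega_i\mid\mathcal F_t]=\frac{p_i(\hat Y_i)-\rho_{-\hat Y_i}}{\tau\,p_i(\hat Y_i)}.\tag{2}
$$

Normalize $\beta_1,\dots,\beta_t$ to sum to one, using uniform weights if they all vanish. Give weight zero to the remaining examples.

**Proposition 1.** *For every such prior and every integer $1\le m\le\kappa n$, there is $t\in(n/2,n]$, not depending on $\ell$ or $F$, for which these weights satisfy*

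$$
E\|D_w-D\|\le\Big(1+C\sqrt{\frac m{\kappa n}}\Big)\Phi_m.
$$

*The expectation includes the draw of $D$.*

Since the prior is arbitrary, it can be eliminated. This gives our main result.

**Theorem 1.** *For every bounded loss, function class, pair of noise rates and sample size $n$, there is a weighting rule such that, for all $D\in\mathcal D$ and all integers $1\le m\le\kappa n$,*

$$
E\|D_w-D\|\le\Big(1+C\sqrt{\frac m{\kappa n}}\Big)\Phi_m.\tag{3}
$$

*The expected excess risk of $\hat f_w$ is at most twice the right-hand side.*

The rule is any minimizer of the convex functional $w\mapsto\sup_{D\in\mathcal D}E\|D_w-D\|$. The proof applies to any bounded class $\mathcal G$, so one rule can serve several losses by taking the union of their loss classes.

**Corollary 1.** *The rule of Theorem 1 has the following properties.*

1. *For $0<\eta\le1$, its expected generalization error is at most $(1+\eta)\Phi_m$ whenever $n\ge Cm/(\kappa\eta^2)$.*
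2. *If $\Phi_m\le Am^{-1/p}$ for all $m$, where $p\ge2$, then for $\kappa n\ge p^2$,*
$$
E\|D_w-D\|\le A\Big(\frac{\kappa n}{Cp^2}\Big)^{-1/p}.
$$
3. *If $\Phi_m\le A(\log m)^{-a}$ for some $a>0$ and all $m\ge2$, then for fixed noise rates its expected generalization error is at most $(1+o(1))A(\log n)^{-a}$.*

## 5 Optimality and Comparison

The leading constant in (3) cannot be lowered. Take the 0-1 loss, all classifiers on $M$ points, and a uniform marginal. When the sampled instances are distinct, some classifier agrees with every observed label and is wrong at every unseen instance, provided the clean labels are deterministic. As $M\to\infty$, the expected error of every weighting rule therefore tends to one, while $\Phi_m\le1$.

The sample size $\kappa n$ is also unavoidable. Call a loss *symmetric* if $\ell(u,+1)+\ell(u,-1)$ is constant. Examples are the 0-1 loss, the sigmoid loss, and the hinge loss on $[-1,1]$.

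**Theorem 2.** *Suppose that $\kappa n\ge1$. For every bounded symmetric loss, every function class and every weighting rule,*

$$
\sup_D E\|D_w-D\|\ge c\,\Phi_{\lfloor\kappa n\rfloor},
$$

*where the supremum is over finitely supported distributions.*

Thus, on countable domains, (3) is tight up to an absolute constant for each such loss and class. The next result shows that the unbiased method does not satisfy (3).

**Proposition 2.** *Let $\rho_{+1}=\rho_{-1}$.*

1. *For every bounded symmetric loss and every class, the unbiased risk estimator of [3] has worst-case expected generalization error at least $\Phi_n/(2\tau)$.*
2. *For $\tau<1/2$, there are a class and a distribution for which minimizing the unbiased hinge loss has expected excess risk at least $1-2\tau-o(1)$, while $\hat f_w$ has expected excess risk at most $8\tau+o(1)$.*

If $\Phi_m\sim Am^{-1/p}$, the first statement forces an asymptotic sample overhead of at least $(2\tau)^{-p}$ for equal generalization error. This is exponential in $p$ at every fixed noise rate above $1/4$. Corollary 1 gives $O(p^2/\tau^2)$.

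## 6 Estimating the Noise Rates

Lower confidence bounds can replace the true noise rates.

**Theorem 3.** *Suppose that the loss takes values in $[0,L]$ and that $0\le\tilde\rho_y\le\rho_y$. The rule of Theorem 1 constructed for the rates $\tilde\rho_y$ satisfies, for all $D\in\mathcal D$ and $1\le m\le\kappa n$,*

$$
E\|D_w-D\|\le\Big(1+C\sqrt{\frac m{\kappa n}}\Big)\Phi_m+\frac L\tau\max_y(\rho_y-\tilde\rho_y).
$$

*Here $\kappa$ and $\tau$ refer to the true rates.*

For illustration, we use an anchor-set estimator of the kind studied in [8], [9]. Suppose that a class $\mathcal A$ of VC dimension $V$ contains, for each $y$, a set of probability at least $\pi$ on which $Y=y$ almost surely. Take a second noisy sample of size $n$. Let $\hat\rho_y$ be the smallest frequency of the label $-y$ among sets in $\mathcal A$ containing at least $\pi n/2$ instances.

Given the instances, each frequency has mean at least $\rho_y$, with equality on the anchor set. Sauer's lemma and the Hoeffding and Chernoff bounds give

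$$
\max_y|\hat\rho_y-\rho_y|\le\epsilon_n:=\sqrt{\frac{V\log(n+1)+\log(2/\delta)}{\pi n}}
$$

with probability at least $1-\delta-2e^{-\pi n/8}$. On this event, Theorem 3 applies with $\tilde\rho_y=(\hat\rho_y-\epsilon_n)_+$, and its additional term is at most $2L\epsilon_n/\tau$.

## 7 Proof

### 7.1 Proof of Lemma 1

Let $a_i(y)$ be the probability that $Y_i=y$ under the conditioning that defines $p_i(y)$. The noise model gives $p_i(y)=\rho_{-y}+\tau a_i(y)$. On $\{\hat Y_i=y\}$, Bayes' rule gives $P(Y_i=y\mid\mathcal F_t)=\theta_ya_i(y)/p_i(y)$. Dividing by $\theta_y$ proves (2). ∎

### 7.2 A Decomposition of the Loss Class

Fix $m$, and let $\Phi$ be any positive upper bound on $\Phi_m$. Fix $z_0\in\mathcal Z$, replace each $g$ by $g-g(z_0)$, and add the zero function to $\mathcal G$. This changes no distance between probability measures. The uniform distribution on $\{z,z_0\}$ and Khintchine's inequality give $\Phi\ge|g(z)|/(2\sqrt{2m})$. In Sections 7.2 and 7.3 we may therefore assume

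$$
0\in\mathcal G,\qquad |g|\le b:=3\Phi\sqrt m.\tag{4}
$$

A class *shatters* $z_1,\dots,z_d$ *at scale* $\alpha$ if there are levels $r_1,\dots,r_d$ such that, for every $\sigma\in\{\pm1\}^d$, some member $g$ satisfies $\sigma_i(g(z_i)-r_i)\ge\alpha$ for all $i$.

Let $\mu$ be the uniform probability measure on $\{1,\dots,s\}$, and let $\|\cdot\|_p$ denote the $L^p(\mu)$ norm. For $T\subset\mathbb R^s$, define

$$
\gamma_2(T)=\inf\sup_{f\in T}\sum_{l\ge0}2^{l/2}\min_{u\in T_l}\|f-u\|_2,\qquad
\gamma_1(T)=\inf\sup_{f\in T}\sum_{l\ge0}2^{l}\min_{u\in T_l}\|f-u\|_\infty.
$$

The infima are over sets $T_l\subset\mathbb R^s$ with $|T_0|=1$ and $|T_l|\le2^{2^l}$. Up to absolute constants, these are Talagrand's functionals. They are monotone in $T$, and taking sums of nets gives $\gamma_a(T\pm T')\le C(\gamma_a(T)+\gamma_a(T'))$.

We use three published results.

**(A) Chaining** ([12, Theorem 4.5.13], with Bernstein's inequality). If $\xi_1,\dots,\xi_s$ are independent and centered, with $|\xi_i|\le K$ and $E\xi_i^2\le v$, then

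$$
E\sup_{f,f'\in T}\Big|\sum_i\xi_i(f_i-f'_i)\Big|\le C\big(\sqrt{vs}\,\gamma_2(T)+K\gamma_1(T)\big).
$$

**(B) Decomposition** ([12, Theorem 6.8.3]; see also [13]). Let $T$ consist of functions with $\mu$-mean zero, let $Z_1,\dots,Z_m$ be i.i.d. from $\mu$, and put $S=E\sup_{f\in T}|\sum_if(Z_i)|$. Then $T\subset U+U'$, where

$$
\gamma_2(U)\le CS/\sqrt m,\qquad\gamma_1(U)\le CS,\qquad E\sup_{u\in U'}\sum_{i\le m}|u(Z_i)|\le CS.
$$

**(C) Packing** (a consequence of [15, Theorem 4.4]). There is an absolute constant $c_0>0$ with the following property. Suppose that $T\subset[-1,1]^k$ shatters at most $d$ coordinates at scale $c_0$, where $1\le d\le k$. If distinct members of $T$ are more than $1/4$ apart in the maximum norm, then $\log|T|\le Cd\log^2(ek/d)$.

The remainder in (B) is controlled only in $L^1$. We need a remainder controlled in $L^2$, and obtain it from the fact that $\Phi$ bounds the error under every distribution.

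**Lemma 2.** *If $\mathcal G$ shatters $d$ points at scale $\alpha>4\Phi$, then $d\le\max\{1,16m\Phi^2/\alpha^2\}$.*

*Proof.* Let $d\ge2$, and let $D$ be uniform on the shattered points. Choose the signs to agree with those of $D_m-D$. The levels contribute a term of mean zero, so

$$
\Phi\ge\alpha\frac dmE|W|,\qquad W=\mathrm{Bin}(m,1/d)-m/d.
$$

Put $v=EW^2\ge m/(2d)$. Since $EW^4\le v+3v^2$, Hölder's inequality gives $E|W|\ge v/\sqrt{1+3v}\ge\frac12\min\{v,\sqrt v\}$. Hence $\Phi\ge\frac\alpha4\min\{1,\sqrt{d/m}\}$, which proves the claim. ∎

**Lemma 3.** *Suppose that $T\subset[-1,1]^s$ shatters at most $d$ coordinates at scale $c_0$, where $d\ge1$. For $0<q\le1/2$, there is $\mathcal N\subset T$ with $\log|\mathcal N|\le Cd\log^2(1/q)$ such that every $f\in T$ has some $u\in\mathcal N$ with $\mu(|f-u|>1/4)\le q$.*

*Proof.* We use the standard random restriction argument. Let $\mathcal N\subset T$ be finite, with $\mu(|u-u'|>1/4)>q$ for all distinct members. Suppose that $x=d^{-1}\log|\mathcal N|\ge1$, and draw $k=\lceil3dx/q\rceil$ coordinates independently. The probability that some pair is not separated on them is at most $|\mathcal N|^2e^{-qk}<1$.

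By (C), $x\le C\log^2(4ex/q)$, and therefore $x\le C\log^2(1/q)$. A maximal such set $\mathcal N$ has the required covering property. ∎

**Lemma 4.** *If $\|f\|_1\le r$ for all $f\in T$, then $\gamma_2(T)\le C\sqrt{r\gamma_1(T)}$.*

*Proof.* Take $\Gamma>\gamma_1(T)$ and nets $T_l$ whose nearest points $\pi_lf$ satisfy $\sum_l2^l\|f-\pi_lf\|_\infty\le\Gamma$. Let $e_l=e_l(f)$ be the smallest member of $\{\Gamma2^{-i}:l\le i\le2l\}$ that is at least $\|f-\pi_lf\|_\infty$. Then $\sum_l2^le_l\le4\Gamma$. Define, coordinatewise,

$$
a_l=\operatorname{sign}(\pi_lf)\,(|\pi_lf|-e_l)_+.
$$

We have $|f-a_l|\le\min\{|f|,2e_l\}$. As $f$ varies, $a_l$ takes at most $(l+1)2^{2^l}\le2^{2^{l+1}}$ values, so these values form an admissible net at level $l+1$.

For each value $e$ in the sequence $(e_l)$, let $l(e)$ be its last index. Summing a geometric series and applying Cauchy–Schwarz gives

$$
\sum_l2^{l/2}\|f-a_l\|_2\le C\Big(\sum_e2^{l(e)}e\Big)^{1/2}\Big(\int\sum_e\min\{f^2/e,4e\}\,d\mu\Big)^{1/2}\le C\sqrt{\Gamma r}.
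$$

The last step uses $\sum_e\min\{x^2/e,4e\}\le8|x|$, which holds because the values $e$ lie on a dyadic grid. At level zero use any $f_0\in T$, since $\|f-f_0\|_2^2\le4r\Gamma$. ∎

**Lemma 5.** *Fix $z_1,\dots,z_s\in\mathcal Z$, and identify each $g\in\mathcal G$ with its vector of values. There are vectors $h_g\in\mathbb R^s$ such that $\|g-h_g\|_2\le C\Phi$ and, for all variables $\xi_i$ as in (A),*

$$
E\sup_g\Big|\sum_i\xi_ih_{g,i}\Big|\le C\Phi\big(\sqrt{vsm}+Km\big).\tag{5}
$$

*Proof.* Put $r_0=\max\{3,2/c_0\}\Phi$ and $r_j=4^jr_0$. Let $J\ge0$ be the least index with $r_J\ge b$. For $j<J$, we have $d_j:=m16^{-j}\ge1$. By Lemma 2, $\mathcal G$ shatters at most $d_j$ points at scale $c_0r_{j+1}$.

*Construction.* We define approximations $g^J,g^{J-1},\dots,g^0$, starting from $g^J=0$. Let $[\,\cdot\,]$ denote coordinatewise clipping to $[-1,1]$. For each possible value $a$ of $g^{j+1}$, consider

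$$
T_a=\{[(g'-a)/r_{j+1}]:g'\in\mathcal G\}.
$$

Any set shattered by $T_a$ at scale $c_0$ is shattered by $\mathcal G$ at scale $c_0r_{j+1}$. Apply Lemma 3 to $T_a$ with $d=d_j$ and $q=64^{-j-1}$. When $g^{j+1}=a$, choose a net point $u$ approximating $[(g-a)/r_{j+1}]$, and set $g^j=a+r_{j+1}u$. Finally, let $h_g=g^0$ and $H=\{h_g:g\in\mathcal G\}$.

*The remainder.* Let $E_j$ be the set of coordinates on which the approximation by $u$ errs by more than $1/4$. Then

$$
(|g-g^j|-r_j)_+\le(|g-g^{j+1}|-r_{j+1})_++2r_{j+1}\mathbf 1_{E_j}.
$$

Since $|g-g^J|\le r_J$ and $\mu(E_j)\le64^{-j-1}$,

$$
\|g-h_g\|_2\le r_0+\sum_{j<J}2r_{j+1}8^{-j-1}\le3r_0.\tag{6}
$$

*The functional $\gamma_1$.* The set $H_j$ of possible values of $g^j$ satisfies

$$
\log|H_j|\le C\sum_{i\ge j}m16^{-i}(i+1)^2\le Cm8^{-j},
$$

and $\|h_g-g^j\|_\infty\le2r_j$. At chaining level zero use $H_J=\{0\}$. At level $l\ge1$ use $H_j$ for the least $j$ with $|H_j|\le2^{2^l}$. An index $j\ge1$ is used only when $2^l\le Cm8^{-j}$, while $j=0$ contributes no error. Consequently,

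$$
\gamma_1(H)\le C\sum_jm8^{-j}r_j\le Cm\Phi.\tag{7}
$$

*The functional $\gamma_2$.* Apply (B) to $\{g-\mu(g)\}$, for which $S\le m\Phi$. Enlarge $U$ by adding to its members all constants in $[-b,b]$. By (4), we obtain vectors $u_g\in U$ with

$$
\gamma_2(U)\le C\Phi\sqrt m,\qquad\gamma_1(U)\le Cm\Phi,\qquad\|g-u_g\|_1\le C\Phi.
$$

By (6) and (7), the set $T=\{h_g-u_g\}$ lies in an $L^1$ ball of radius $C\Phi$ and has $\gamma_1(T)\le Cm\Phi$. Lemma 4 gives $\gamma_2(T)\le C\Phi\sqrt m$. Since $H\subset T+U$, we also have $\gamma_2(H)\le C\Phi\sqrt m$.

Now (5) follows from (A), using as base point the vector assigned to the zero function. Its $L^2$ norm is at most $3r_0$ by (6). ∎

### 7.3 Proof of Proposition 1

Put $\eta=\sqrt{m/(\kappa n)}\le1$. Draw $D$ from the prior. Given $D$, extend the training sample to an infinite i.i.d. sequence, and draw an independent clean sample $G=(X'_j,Y'_j)_{j\le m}$ with empirical measure $D'_m$. This sample is used only in the analysis.

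For $t\in(n/2,n]$, define

$$
\beta'_i=E[\omega_i\mid\mathcal F_t,G],\qquad Q_a=\frac1t\sum_{i\le t}a_i\delta_{(X_i,\hat Y_i)}.
$$

We have $E[D'_m\mid D,\mathcal F_t]=D$ and $Q_{\beta'}=E[Q_\omega\mid\mathcal F_t,G]$. Two applications of Jensen's inequality give

$$
\begin{aligned}
E\|Q_\beta-D\|&\le E\|Q_\beta-D'_m\|\\
&\le E\|Q_{\beta'}-D'_m\|+E\|Q_{\beta-\beta'}\|\\
&\le E\|Q_\omega-D'_m\|+E\|Q_{\beta-\beta'}\|.
\end{aligned}\tag{8}
$$

The first term yields the leading constant one.

**Lemma 6.** *We have $E\|Q_\omega-D'_m\|\le(1+7\eta)\Phi$ and $E\|D_w-Q_\beta\|\le5\eta\Phi$.*

*Proof.* Let $\theta=\min_y\theta_y$. Among the first $t$ examples, discard those whose labels were flipped. Keep each remaining example independently with probability $\theta/\theta_{Y_i}$. If $\chi_i$ indicates that example $i$ is kept, then $\omega_i$ is the average of $\chi_i/\theta$ over this extra randomness.

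Given its clean value, every example is kept with probability $\theta$. Thus $k=\sum_i\chi_i$ has distribution $\mathrm{Bin}(t,\theta)$. Given $D$ and $k$, the kept examples are i.i.d. from $D$ and independent of $G$. For $k\ge1$, let $D_k$ be their empirical measure.

Pool these examples with $G$, and let $\bar D$ be the empirical measure of the pool. Given the pool, $G$ is a sample of size $m$ without replacement. Its expected distance from $\bar D$ is at most that of a sample with replacement [16]. Indeed, assigning the multiplicities of an independent sample with replacement to randomly chosen distinct members of $G$ produces an i.i.d. sample from $\bar D$, whose empirical measure has conditional mean $D'_m$. Therefore

$$
E[\|D_k-D'_m\|\mid k]=\frac{k+m}kE[\|\bar D-D'_m\|\mid k]\le\frac{k+m}k\Phi.
$$

Write

$$
Q_{\chi/\theta}-D'_m=\frac k{\theta t}(D_k-D'_m)+\Big(\frac k{\theta t}-1\Big)D'_m,
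$$

where the first term is zero if $k=0$. Jensen's inequality, (4), and $\theta t\ge\kappa n/2$ give

$$
E\|Q_\omega-D'_m\|\le\Big(1+\frac m{\theta t}\Big)\Phi+\frac b{\sqrt{\theta t}}\le(1+7\eta)\Phi.
$$

Finally, $Q_\beta=WD_w$ with $W=E[k/(\theta t)\mid\mathcal F_t]$. Hence $E\|D_w-Q_\beta\|\le bE|W-1|\le b/\sqrt{\theta t}\le5\eta\Phi$. ∎

We next choose $t$ so that the clean sample barely changes the weights.

**Lemma 7.** *There is $t\in(n/2,n]$, not depending on $\mathcal G$, such that for all $i\le t$ and both labels $y$,*

$$
E\big[(\beta_i-\beta'_i)^2\mathbf 1\{\hat Y_i=y\}\big]\le6\eta^2/\theta_y.\tag{9}
$$

*Proof.* Write $X'$ and $Y'$ for the instances and labels of $G$. Consider the conditional mutual information

$$
\begin{aligned}
I_t&=I(\hat Y_t;G\mid\mathcal F_{t-1},X_t)\\
&=I(\hat Y_t;X'\mid\mathcal F_{t-1},X_t)+I(\hat Y_t;Y'\mid\mathcal F_{t-1},X_t,X').
\end{aligned}
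$$

Let $\mathsf H_t\in[0,\log2]$ be the conditional entropy of $\hat Y_t$ given $(\mathcal F_{t-1},X_t)$. Revealing noisy labels for $X'$ can only decrease entropy. By exchangeability, the first summand is therefore at most $\mathsf H_t-\mathsf H_{t+m}$. These differences sum to at most $m\log2$.

The second summand is at most $I(Y';X_t,\hat Y_t\mid\mathcal F_{t-1},X')$. By the chain rule, these terms sum to at most the entropy of $Y'$, which is at most $m\log2$. Thus $\sum_{t\le n}I_t\le2m\log2$, and some $t\in(n/2,n]$ has $I_t\le3m/n$.

Fix this $t$ and a label $y$. Let $p=P(\hat Y_t=y\mid\mathcal F_{t-1},X_t)$, and let $p'$ be the same probability when $G$ is also given. Both lie in $[\rho_{-y},\theta_y]$. Formula (2) holds for $\beta'_t$ with $p'$ in place of $p$.

If $\rho_{-y}=0$, then $\beta_t=\beta'_t$ on $\{\hat Y_t=y\}$. Otherwise, using $\rho_{-y}\le\min\{p,p'\}$,

$$
E\big[(\beta_t-\beta'_t)^2\mathbf 1\{\hat Y_t=y\}\mid\mathcal F_{t-1},X_t,G\big]
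=\frac{\rho_{-y}^2(p-p')^2}{\tau^2p^2p'}\le\frac{(p-p')^2}{\tau^2\max\{p,p'\}}.
$$

The binary relative entropy satisfies

$$
\mathrm{kl}(p'\|p)=\int_p^{p'}\frac{p'-u}{u(1-u)}\,du\ge\frac{(p-p')^2}{2\theta_{-y}\max\{p,p'\}}.
$$

Since $E\,\mathrm{kl}(p'\|p)=I_t$, the left side of (9) for $i=t$ is at most $2\theta_{-y}I_t/\tau^2\le6\eta^2/\theta_y$. Exchangeability gives the same bound for every $i\le t$. ∎

It remains to turn this bound on the weights into an error proportional to $\Phi$.

**Lemma 8.** *For this $t$, we have $E\|Q_{\beta-\beta'}\|\le C\eta\Phi$.*

*Proof.* The weights do not depend on $\mathcal G$. By monotone convergence and uniform approximation, we may assume that $\mathcal G$ consists of finitely many simple functions. The choices below are then measurable.

Fix $y$, and put $B_i=\mathbf 1\{\hat Y_i=y\}$ and $V_i=(\beta_i-\beta'_i)B_i$. Let $A_1,\dots,A_t$ be independent Bernoulli$(\theta_y)$ variables, independent of everything else. Define

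$$
\mathcal I=\{i\le t:B_i=1\text{ or }A_i=1\},\qquad s=|\mathcal I|.
$$

Then $V$ is supported on $\mathcal I$ and $Es\le2\theta_yt$. If $s\ge1$, apply Lemma 5 to the points $(X_i,y)$, $i\in\mathcal I$. The vectors $h_g$ depend only on $\mathcal I$ and the instances. By Cauchy–Schwarz and (9),

$$
E\sup_g\Big|\sum_{i\in\mathcal I}V_i\big(g(X_i,y)-h_{g,i}\big)\Big|
\le C\Phi\Big(Es\cdot E\sum_iV_i^2\Big)^{1/2}\le C\eta\Phi t.\tag{10}
$$

To handle $h_g$, condition on $\mathcal I$ and the clean training examples. The variables $B_i$, $i\in\mathcal I$, are then independent. Their means are $\varphi(\theta_y)$ if $Y_i=y$, and $\varphi(\rho_{-y})$ otherwise, where

$$
\varphi(u)=\frac u{u+\theta_y(1-u)}.
$$

On $[\rho_{-y},\theta_y]$ we have $\varphi'(u)\ge1/(4\theta_y)$ and $1-\varphi(u)\le1-u\le\theta_{-y}$. In particular, $\Delta:=\varphi(\theta_y)-\varphi(\rho_{-y})\ge\tau/(4\theta_y)$. For $i\in\mathcal I$, set

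$$
S_i=\frac{\varphi(\theta_y)}{\theta_y\Delta}\big(B_i-\varphi(\rho_{-y})\big),\qquad\xi_i=\omega_iB_i-S_i.
$$

Both $S_i$ and $\omega_iB_i$ have conditional mean $\mathbf 1\{Y_i=y\}\varphi(\theta_y)/\theta_y$. Both are affine in $B_i$, with slopes in $[0,4/\tau]$. Hence the $\xi_i$ are conditionally independent and centered, with $|\xi_i|\le4/\tau$ and conditional variance at most $16\theta_{-y}/\tau^2$.

The quantities $\mathcal I,B_i,S_i,h_g$ are measurable with respect to $(\mathcal F_t,A)$. Since $A$ is independent of everything else,

$$
V_i=E[\xi_i\mid\mathcal F_t,A]-E[\xi_i\mid\mathcal F_t,G,A]\qquad(i\in\mathcal I).
$$

Jensen's inequality and (5) now give

$$
\begin{aligned}
E\sup_g\Big|\sum_{i\in\mathcal I}V_ih_{g,i}\Big|
&\le2E\sup_g\Big|\sum_{i\in\mathcal I}\xi_ih_{g,i}\Big|\\
&\le\frac{C\Phi}{\tau}\Big(\sqrt{\theta_{-y}m\,Es}+m\Big)\\
&\le C\Phi\Big(\sqrt{tm/\kappa}+m/\kappa\Big)\le C\eta\Phi t.
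\end{aligned}
$$

Add (10), divide by $t$, and sum over the two labels. ∎

Combining (8) with Lemmas 6 and 8 gives $E\|D_w-D\|\le(1+C\eta)\Phi$. Letting $\Phi\downarrow\Phi_m$ proves Proposition 1. ∎

### 7.4 Proofs of Theorem 1 and Corollary 1

Give $\mathcal Z^n$ the product measure formed from $\nu$ and counting measure on the labels. The weighting rules form a convex, weak-* compact subset $\mathcal W$ of $L^\infty(\mathcal Z^n;\mathbb R^n)$.

For $D\in\mathcal D$, the risk $r(w,D)=E\|D_w-D\|$ is the supremum of $E[\pm(D_w-D)(g)]$ over measurable, sample-dependent choices of $g$ and the sign. Each such expression is affine in $w$. It is also weak-* continuous, because the noisy sample has a density. Thus $r(\cdot,D)$ is convex and lower semicontinuous.

Fan's minimax theorem [17] allows a minimum over a compact convex set to be exchanged with a supremum over a convex set, when the payoff is convex and lower semicontinuous in the first variable and concave in the second. Applied to finitely supported priors $\Pi$, it gives

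$$
\min_{w\in\mathcal W}\sup_{D\in\mathcal D}r(w,D)=\sup_\Pi\min_{w\in\mathcal W}\int r(w,D)\,d\Pi(D).
$$

Proposition 1 bounds the right side for every $m\le\kappa n$. A minimizer on the left therefore satisfies (3) for all these $m$ simultaneously. The excess risk bound follows from (1).

The first part of Corollary 1 is immediate. For the second, take $m=\lfloor\kappa n/p^2\rfloor\ge\kappa n/(2p^2)$ and use $1+C/p\le(e^C)^{1/p}$. For the third, take $m=\lfloor\kappa n/\log n\rfloor$. ∎

### 7.5 Proofs of Theorem 2 and Proposition 2

For a symmetric loss, write $\ell(f(x),y)=\mathrm{const}-yu_f(x)$, and let $\mathcal U=\{\pm u_f:f\in F\}$.

**Proof of Theorem 2.** With independent uniform signs $\sigma_j$, define

$$
\Lambda_k=\sup_{x_1,\dots,x_k}E\sup_{u\in\mathcal U}\sum_{j\le k}\sigma_ju(x_j).
$$

This sequence is nondecreasing and subadditive. Symmetrization gives $\Phi_m\le2\Lambda_m/m$.

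For $a\in\mathbb R^N$ and $r>0$, repeat each $x_j$ exactly $k_j=\lceil a_j^2/r^2\rceil$ times. A sum of $k_j$ signs has mean absolute value at least $\sqrt{k_j/2}$, and $\sum_jk_j\le N+\sum_ja_j^2/r^2$. Jensen's inequality, contraction and subadditivity yield

$$
E\sup_u\sum_{j\le N}\sigma_ja_ju(x_j)\le\sqrt2\,r\Big(2+\frac{\sum_ja_j^2}{Nr^2}\Big)\Lambda_N.\tag{11}
$$

Take $N=\lceil576\kappa n\rceil$ and any $x_1,\dots,x_N$. Let $D$ be uniform on $(x_j,\sigma_j)$, $j\le N$. Reveal to the learner the index of each example, and put $a_j=E[\sigma_j\mid\mathrm{data}]$. Given the indices, the $a_j$ are independent and centered.

If index $j$ appears $n_j$ times, let $P_\pm$ be the laws of its noisy labels under $\sigma_j=\pm1$. Subadditivity of squared Hellinger distance gives

$$
E[a_j^2\mid n_j]=\frac12\sum\frac{(P_+-P_-)^2}{P_++P_-}\le\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le n_j\tau^2\Big(\frac1{\theta_{+1}}+\frac1{\theta_{-1}}\Big)\le2\kappa n_j.
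$$

Thus $Ea_j^2\le1/288$. Symmetrization and (11), with $r^2=1/288$, show that $E\sup_u\sum_ja_ju(x_j)\le\Lambda_N/2$.

The triangle and Jensen inequalities now imply

$$
2E\|D_w-D\|\ge E\big\|D-E[D\mid\mathrm{data}]\big\|\ge\frac1N\Big(E\sup_u\sum_j\sigma_ju(x_j)-\frac{\Lambda_N}2\Big).
$$

Taking the supremum over the points bounds the worst-case error below by $\Lambda_N/(4N)$. For $m=\lfloor\kappa n\rfloor$, we have $m\le N\le1154m$, so this is at least $c\Phi_m$. ∎

**Proof of Proposition 2.** With equal noise rates, the unbiased loss is $\mathrm{const}-\hat Yu_f(X)/\tau$. For any marginal, take the labels to be fair coins. The expected generalization error is then

$$
\frac1{\tau n}E\sup_{u\in\mathcal U}\sum_{i\le n}\sigma_iu(X_i).
$$

By symmetrization, its supremum over marginals is at least $\Phi_n/(2\tau)$.

For the second statement, let $X$ be uniform on $[0,1]$, let $\nu$ be Lebesgue measure, and let $Y=+1$. Let $F$ consist of the constant $1$ and all continuous functions bounded in absolute value by $2\tau$. The optimal hinge risk is zero.

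The unbiased method maximizes $n^{-1}\sum_i\hat Y_if(X_i)$. A function bounded by $2\tau$ attains the value $2\tau$, while the value of the constant $1$ tends to $\tau$. With probability tending to one, the selected function therefore has risk at least $1-2\tau$.

On the other hand, $\Phi_m\le4\tau+m^{-1/2}$. Apply Theorem 1 with $m=\lfloor\sqrt{\kappa n}\rfloor$. ∎

### 7.6 Proof of Theorem 3

Let $\tilde\tau$ and $\tilde\kappa$ correspond to the rates $\tilde\rho_y$. Clearly $\tilde\tau\ge\tau$. Also $\tilde\kappa\ge\kappa$, because

$$
\kappa=\Big(1-\frac{\rho_{-1}}{\theta_{+1}}\Big)\Big(1-\frac{\rho_{+1}}{\theta_{-1}}\Big)
$$

decreases in both rates.

Form an intermediate label $\tilde Y$ by flipping $Y=y$ with probability $(\rho_y-\tilde\rho_y)/\tilde\tau\in[0,1]$. Corrupting $\tilde Y$ at the rates $\tilde\rho_{\pm1}$ produces total flip probabilities $\rho_{\pm1}$. The observed sample is thus an exact $\tilde\rho$-corruption of a sample from the law $\tilde D\in\mathcal D$ of $(X,\tilde Y)$.

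Apply Theorem 1 to $\tilde D$, and use

$$
\|\tilde D-D\|\le L\,P(\tilde Y\ne Y)\le\frac L\tau\max_y(\rho_y-\tilde\rho_y).\qquad∎
$$

## 8 Conclusions and Future Work

Importance reweighting can preserve the worst-case clean generalization error within a factor $1+\eta$, using $O(1/(\kappa\eta^2))$ times as many noisy examples. This holds for every bounded loss and function class, whether or not the conditional probability can be learned.

The result is statistical: the weights solve a minimax problem, and we do not give an efficient general algorithm for it. Our bounds concern expected uniform error. Extending the leading constant one to confidence bounds and to localized fast rates remains open, as does the optimal dependence on $\eta$.
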